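# An Inexact Accelerated Method and a Superlinear Lower Bound for Symmetric Nonlinear Equations with a Convex Merit Function

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the evaluation complexity of the system $F(x)=0$ when $F$ is an $L$-Lipschitz gradient mapping and $\frac12\|F\|^2$ is convex on a ball around the initial point. Suppose that the residual is at most $\epsilon/2$ somewhere within distance $R$ of that point, and let $\kappa=LR/\epsilon$. To reach residual $\epsilon$, order $\kappa$ evaluations suffice for linear systems, while subgradient methods need order $\kappa^2$ in general. We show that neither exponent is the right one for this class. A randomized derivative-free method uses $O(\kappa^{4/3})$ evaluations in expectation. In dimension polynomial in $\kappa$, every randomized method needs $\Omega(\kappa^{7/6}/\ln^{10/3}\kappa)$ evaluations, even if it receives exact Jacobians. The hard systems can be chosen either twice continuously differentiable with an arbitrarily small positive least residual, or Lipschitz with an exact root. The exact exponent remains open.

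**Keywords:** symmetric system; approximate gradient; convex merit function; lower bound; eikonal equation

**MSC:** 90C30; 90C60; 65H10

## 1. Introduction

This article concerns the system

$$F(x)=0,\qquad F=\nabla\phi:\mathbb R^n\to\mathbb R^n. \tag{1}$$

A continuously differentiable mapping is a gradient exactly when its Jacobian is symmetric. For such systems, Li and Fukushima [1] approximated the gradient of the merit function $f=\frac12\|F\|^2$ by

$$h_\gamma(x)=\frac{F(x+\gamma F(x))-F(x)}{\gamma}. \tag{2}$$

This quotient underlies many derivative-free conjugate gradient methods [2,3], including the hybrid method of Sabi'u, Muangchoo, Shah, Abubakar and Aremu [4]. The analysis in [4] assumes that the approximate gradient has a bounded, positive definite Jacobian near a level set. If $h_\gamma$ is read as the gradient that it approximates, the assumption is

$$q_2I\preceq\nabla^2f\preceq qI. \tag{3}$$

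No rate is given in [4], and complexity is listed there as a topic for future work.

Under (3), the accelerated gradient method [5] reduces $f-\min f$ by a fixed factor in $O(\sqrt{q/q_2})$ steps. However, $q$ involves second derivatives of $F$ and is not controlled by the Lipschitz constant $L$ of $F$. We ask what can be achieved from the convexity of $f$ alone.

Let $\epsilon$ be the target residual, let $R$ bound the distance to a point of residual at most $\epsilon/2$, and put $\kappa=LR/\epsilon$. Every symmetric linear system has a convex merit function, and in high dimension such systems cost $\Theta(\kappa)$ evaluations [6,7]. For nonlinear systems, $\|\nabla f\|\le L\|F\|$, so the subgradient method gives $O(\kappa^2)$. This rate is optimal for general nonsmooth convex minimization [8]. To our knowledge, these were the best bounds available for the class.

Related work uses other assumptions. Boulmezaoud, Cieutat and Daniilidis [9] proved that global convexity of $f$ makes a $C^2$ potential $\phi$ convex if $\phi$ is bounded below. We do not assume that $\phi$ is bounded below. The bounds of Grapiglia and Chorobura [10] and of Yudin and Gasnikov [11] require a Lipschitz Jacobian. Su, Zhang and Zhao [12] assume uniform nonsingularity instead and obtain a bound quadratic in the condition number.

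We prove three results.

1. If $f$ is convex on the ball of radius $5R$ around the initial point, then $O(\kappa^{4/3})$ evaluations suffice in expectation (Theorem 1).
2. In high dimension, $\Omega(\kappa^{7/6}/\ln^{10/3}\kappa)$ evaluations are necessary. This holds even with exact derivatives, and even if $f$ is strongly convex on a ball containing the level set (Theorem 2). Thus no choice of conjugate gradient parameter, hybridization or line search recovers the complexity of linear systems.
3. In terms of the constants in (3), and again in high dimension, exact Jacobians improve on $\sqrt{q/q_2}$ by at most a squared logarithm (Corollary 2).

The upper bound rests on the observation that (2), with a step $\gamma$ that is *not* negligible, is almost the gradient of a convex smoothing of $f$. We combine this with the smoothing principle of Nesterov [13] and the ball acceleration of Carmon et al. [14]. For the lower bound, we prescribe $f$ and solve $\frac12\|\nabla\phi\|^2=f$ by characteristics, which obey the second-order system studied in [9]. The prescribed $f$ nests two smoothed chains of the kind used in [8,14,15]. The final random rotation follows [16,17].

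Section 2 describes the method and Section 3 analyzes it. Section 4 constructs the hard problems, Section 5 proves the lower bound, and Section 6 concludes.

## 2. An Inexact Accelerated Method

Write $\mathcal B(x,r)$ for a closed Euclidean ball and $\Pi$ for projection. Replacing $F$ by $F(x_0+\epsilon x/L)/\epsilon$, we normalize

$$x_0=0,\qquad L=\epsilon=1,\qquad R=\kappa\ge1. \tag{4}$$

We describe one phase, which reduces the residual from $2$ to $1$. Its parameters are

$$\lambda=R^{-2/3},\quad N=\lceil4000/\lambda\rceil,\quad\gamma=1/N,\quad m=\lceil84R^2\rceil,\quad\delta=\gamma/m.$$

### 2.1. The Inner Iteration

Given a center $\bar x$, let $\mathcal B_1=\mathcal B(\bar x,1)$ and $a_0=b_0=\bar x$. We run the scheme of Auslander and Teboulle [18] with the quotient (2). For $k=1,\dots,N$, put $\theta_k=2/(k+1)$ and

$$\begin{aligned}p_k&=(1-\theta_k)a_{k-1}+\theta_kb_{k-1},& v_k&=F(p_k),\quad h_k=h_\gamma(p_k),\\ b_k&=\Pi_{\mathcal B_1}\Big(b_{k-1}-\frac{\gamma}{4\theta_k}h_k\Big),& a_k&=(1-\theta_k)a_{k-1}+\theta_kb_k.\end{aligned} \tag{5}$$

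Then set

$$\omega_k=\frac{2k}{N(N+1)},\qquad\bar h=\sum_k\omega_kh_k,\qquad A=\|F(\bar x)\|+1,\qquad G=\|\bar h\|+\gamma A.$$

### 2.2. The Random Correction

The vector $\bar h$ is too biased to be used far from $\bar x$, and we correct it with one sample. Draw $k$ with probability $\omega_k$ and $i$ uniformly from $\{0,\dots,m-1\}$. Put

$$p=p_k+i\delta v_k,\qquad\hat g=\bar h+\frac{F(p+\delta F(p))-F(p+\delta v_k)}{\delta}. \tag{6}$$

**Algorithm 1** (one phase).

- **step 0:** Take $y$ with $\|y\|\le2R$ and $\|F(y)\|\le2$. Set $z=0$.
- **step 1:** If $\|F(y)\|\le1$, return $y$.
- **step 2:** Run (5) with $\bar x=(1-\lambda)y+\lambda z$.
- **step 3:** If $f(a_N)\le f(y)-\lambda/8$, replace $y$ by $a_N$ and go to step 1.
- **step 4:** Otherwise compute (6), replace $z$ by $\Pi_{\mathcal B(0,R)}(z-\hat g/(\lambda G))$, and go to step 1.

## 3. Global Convergence

**Assumption 1.** *The numbers $L,R,\epsilon$ are known, $\kappa=LR/\epsilon\ge1$, and:*

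1. *$F=\nabla\phi$ is $L$-Lipschitz on $\mathbb R^n$;*
2. *$f$ is convex on $\mathcal B(x_0,5R)$;*
3. *some $x^*\in\mathcal B(x_0,R)$ satisfies $\|F(x^*)\|\le\epsilon/2$.*

The two lemmas below use Assumption 1 and the normalization (4). In particular, $\|F(x)\|\le2R+\|x\|$.

**Lemma 1.** *Let $0<s\le1/6$, $p\in\mathcal B(0,4R)$, $v=F(p)$ and $\bar f(x)=\frac1s\int_0^sf(x+tv)\,dt$. For $x\in\mathcal B(0,4R)$,*

$$-s\|v\|\|x-p\|\le\bar f(x)-\bar f(p)-h_s(p)^T(x-p)\le s\|v\|\|x-p\|+\frac2s\|x-p\|^2. \tag{7}$$

**Proof.** Since $f=v^TF-\frac12\|v\|^2+\frac12\|F-v\|^2$ and $F=\nabla\phi$, we have $\bar f=\psi+\frac12e^2$, where

$$\psi(x)=\frac{\phi(x+sv)-\phi(x)}s-\frac{\|v\|^2}2,\qquad e(x)=\Big(\frac1s\int_0^s\|F(x+tv)-v\|^2dt\Big)^{1/2}.$$

Here $\nabla\psi$ is $(2/s)$-Lipschitz and $\nabla\psi(p)=h_s(p)$. Also, $e$ is $1$-Lipschitz and $e(p)\le s\|v\|$. Hence the right side of (7) bounds the absolute value of the middle expression.

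As $s\|v\|\le R$, the function $\bar f$ is convex on $\mathcal B(0,4R)$. Therefore

$$\bar f(x)-\bar f(p)\ge\frac{\bar f(p+t(x-p))-\bar f(p)}t\qquad(0<t\le1).$$

Applying the absolute bound and letting $t\to0$ gives the left inequality. □

**Lemma 2.** *Let $\|\bar x\|\le2R$ and $g=\mathbb E\hat g$. Then $\|\hat g\|\le G\le\|g\|+2\gamma A$, and*

$$f(x)\ge f(a_N)+\|g\|+g^T(x-\bar x)-50A^2\gamma\qquad\text{for }\|x\|\le3R. \tag{8}$$

**Proof.** We have $1\le A\le5R$ and $\|v_k\|\le A$. On $\mathcal B(\bar x,1+A)$ we have $\|F\|\le2A$, so $f$ is $2A$-Lipschitz there. Let $f_k$ be the function $\bar f$ of Lemma 1 for $p=p_k$ and $s=\gamma$, and put $l_k(x)=f_k(p_k)+h_k^T(x-p_k)$.

Both $\|a_k-p_k\|$ and $\|p_k-a_{k-1}\|$ are at most $2\theta_k$. Thus $\|v_k-v_{k-1}\|\le5\theta_k$ for $k\ge2$. On $\mathcal B_1$ it follows that

$$|f_k-f|\le A^2\gamma,\qquad|f_k-f_{k-1}|\le5A\gamma\theta_k. \tag{9}$$

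By (7), $l_k(a_{k-1})\le f_k(a_{k-1})+2A\gamma\theta_k$ and

$$f_k(a_k)\le(1-\theta_k)l_k(a_{k-1})+\theta_k\Big[l_k(b_k)+\frac{2\theta_k}\gamma\|b_k-b_{k-1}\|^2\Big]+2A\gamma\theta_k.$$

The point $b_k$ minimizes the strongly convex function in brackets over $\mathcal B_1$. So, for $x\in\mathcal B_1$ and $D_k=\|x-b_k\|^2\le4$,

$$f_k(a_k)\le(1-\theta_k)f_{k-1}(a_{k-1})+\theta_k(l_k(x)+9A\gamma)+\frac{2\theta_k^2}\gamma(D_{k-1}-D_k).$$

The first term is absent for $k=1$. Multiply by $k(k+1)$ and sum. The numbers $k(k+1)\theta_k^2$ increase and are at most $4$, so the last terms add up to at most $32/\gamma$. Dividing by $N(N+1)$ and using (9), we obtain

$$f(a_N)\le\sum_k\omega_k\big[f(p_k)+h_k^T(x-p_k)\big]+43A^2\gamma,\qquad x\in\mathcal B_1. \tag{10}$$

The fraction in (6) has norm at most $\|F(p)-v_k\|\le\gamma A$, which proves the first assertion. It equals

$$h_\delta(p)-\frac{F(p+\delta v_k)-F(p)}\delta,$$

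and the average of the last quotient over $i$ telescopes to $h_k$. Hence $g_k:=\mathbb E[h_\delta(p)\mid k]$ satisfies $\|g_k-h_k\|\le\gamma A$, and $g=\sum_k\omega_kg_k$.

Define the affine function $l(x)=\sum_k\omega_k[f(p_k)+g_k^T(x-p_k)]$. By (10),

$$f(a_N)\le\min_{\mathcal B_1}l+45A^2\gamma=l(\bar x)-\|g\|+45A^2\gamma. \tag{11}$$

Finally, apply Lemma 1 at $p\in\mathcal B(0,4R)$ with $s=\delta$. In this case $|\bar f-f|\le21R^2\delta$ on $\mathcal B(0,4R)$. For $\|x\|\le3R$ we get

$$f(x)\ge f(p)+h_\delta(p)^T(x-p)-84R^2\delta\ge f(p_k)+h_\delta(p)^T(x-p_k)-5A^2\gamma,$$

using $\|p-p_k\|\le\gamma A$ and $\|h_\delta(p)\|\le2A$. Taking expectations gives $f(x)\ge l(x)-5A^2\gamma$. Together with (11), this proves (8). □

**Theorem 1.** *Under Assumption 1, successive phases of Algorithm 1 return a point with $\|F\|\le\epsilon$ after $O(\kappa^{4/3})$ evaluations of $F$ in expectation. The implied constant is absolute.*

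**Proof.** Consider one phase, normalized by (4). The bound $\|y\|\le2R$ is preserved, since $\|a_N\|\le2R-\lambda R+1\le2R$. Until termination, $1/2<f(y)\le2$, whereas $f(x^*)\le1/8$.

Suppose that step 4 is reached, so that $D:=f(a_N)-f(y)+\lambda/8>0$. The point $x=(1-\lambda)y+\lambda x^*$ satisfies $f(x)\le f(y)-3\lambda/8$ and $x-\bar x=\lambda(x^*-z)$. Moreover, $A\le\|F(a_N)\|+2$ gives $A^2\le4D+16$. By Lemma 2,

$$\lambda g^T(z-x^*)\ge G+D+\frac\lambda4-52\gamma(4D+16)\ge G.$$

As $\|\hat g\|\le G$, step 4 reduces $\|z-x^*\|^2$ by at least $\lambda^{-2}$ in conditional expectation.

It follows that every pass reduces the nonnegative quantity $8f(y)/\lambda+\lambda^2\|z-x^*\|^2$ by at least $1$ in conditional expectation. Its initial value is at most $17R^{2/3}$, which therefore bounds the expected number of passes. Each pass uses $2N+O(1)=O(R^{2/3})$ evaluations.

In the original units, run phases with tolerances $\epsilon_s=\min\{2^s\epsilon,LR\}$ for $s=\lceil\log_2\kappa\rceil,\dots,0$. The first may start at $x_0$, because $\|F(x_0)\|\le2LR$. Each output is an admissible input for the next phase. The expected cost is $O\big(\sum_s(LR/\epsilon_s)^{4/3}\big)=O(\kappa^{4/3})$. □

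**Corollary 1.** *Let $F$ be an $L$-Lipschitz gradient mapping, with $L$ and $q_2$ known, and put $R_0=\|F(x_0)\|/\sqrt{q_2}$. Suppose that $f$ is $q_2$-strongly convex on $\mathcal B(x_0,5R_0)$ and that this ball contains a root $x^*$. For $\epsilon\le\|F(x_0)\|/2$, residual $\epsilon$ is reached after*

$$O\Big((L/\sqrt{q_2})^{4/3}\ln\frac{\|F(x_0)\|}{\epsilon}\Big)$$

*evaluations in expectation.*

**Proof.** On the ball, $\|x-x^*\|\le\|F(x)\|/\sqrt{q_2}$. For $s=0,1,\dots$, apply Theorem 1 from the current point with radius $2^{-s}R_0$ and tolerance $2^{-s-1}\|F(x_0)\|$. For $s\ge1$, the ball on which convexity is needed lies in $\mathcal B(x^*,3R_0)\subset\mathcal B(x_0,5R_0)$. □

## 4. A Class of Hard Problems

The auxiliary notation of Sections 2 and 3 is now released. The letters $C,c$ denote positive absolute constants, and $K$ is a sufficiently large integer. Choose an integer $B$ with $4\sqrt K\le B\le K^{3/4}$, and put

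$$M=B^2/K\in[16,\sqrt K],\qquad p=\lceil\ln K\rceil,\qquad n=K^9.$$

Write $x=(\tau,w)\in\mathbb R\times\mathbb R^{n-1}$. The first coordinates of $w$ form $K$ blocks $(y_j,v_{j1},\dots,v_{jB},u_j)$. The other coordinates are called *spare*.

Each block will carry a "lock" whose coordinates can be discovered only a few at a time. This requires large curvature of $f$. Along a solution of $\dot x=F(x)$, however, the Jacobian satisfies $\dot J=\nabla^2f-J^2$. It can thus stay small if the flow crosses the regions of large curvature quickly. We will steer the flow across whichever lock is active.

### 4.1. The Merit Function

For $\xi\in\mathbb R^m$ with $m\le K^4$, define a smooth maximum $S(\xi)$ by

$$\sum_i\alpha_i^p=1,\qquad\alpha_i=(1+\xi_i-S)_+.$$

Then $\max\xi\le S\le\max\xi+1$. The function $S$ has a convex epigraph, and it is $C^{p-1}$ by the implicit function theorem. Call the argument $\xi_i$ *active* if $\xi_i\ge S-1$. An argument more than $1$ below another is inactive, and inactive arguments do not affect $S$ locally.

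Differentiation shows that $\pi=\nabla S$ is the probability vector proportional to $(\alpha_i^{p-1})$, and that

$$d^T\nabla^2S\,d=(p-1)\frac{\sum_i\alpha_i^{p-2}(d_i-\pi^Td)^2}{\sum_i\alpha_i^{p-1}}\le Cp\max_{i,k\text{ active}}(d_i-d_k)^2. \tag{12}$$

Here we used $\sum\alpha_i^{p-1}\ge1$ and $\sum\alpha_i^{p-2}\le m^{2/p}\le e^8$.

For each block, define

$$r_j=\sqrt{1+y_j^2},\qquad s_j=\sqrt{1+M^2y_j^2},\qquad\theta_j=s_j/B\le r_j,$$

$$\xi_{ji}=-\sqrt B\,v_{ji}+3(2B-i)\theta_j,\qquad\beta_j=\theta_jS(\xi_{j1}/\theta_j,\dots,\xi_{jB}/\theta_j).$$

As a function of $(v_j,\theta_j)$, $\beta_j$ is the perspective of a convex function. Its derivative in $\theta_j$ is $\sum_i\pi_i(S-\xi_{ji}/\theta_j+3(2B-i))\in[0,6B]$. Hence $\beta_j$ is convex in $w$, with $|\partial_{y_j}\beta_j|\le6M$ and $\|\nabla_{v_j}\beta_j\|\le\sqrt B$. Furthermore,

$$3s_j-\sqrt Bv_{jB}\le\max_i\xi_{ji}\le\beta_j\le\max_i\xi_{ji}+\theta_j\le6s_j+\max_i(-\sqrt Bv_{ji}). \tag{13}$$

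The numbers $\sqrt Bv_{ji}/\theta_j$ with active indices differ by at most $3B$. So (12) bounds the second derivative of $\beta_j$ in $\theta_j$ by $CpB^2/\theta_j$, and we obtain

$$\|\nabla^2_{vv}\beta_j\|\le CpKM/s_j,\qquad\partial^2_{yy}\beta_j\le CpM^2B. \tag{14}$$

Let $w^*$ have $u_j=200K$, $v_{ji}=400K/\sqrt B$, and all other coordinates zero. Put

$$R=\|w^*\|=200\sqrt5\,K^{3/2},\qquad\mu=\frac1{200R},\qquad R_1=4000R.$$

Let $W(w)$ be $S$ applied to the following convex *pieces*, for all $1\le j\le K$:

- the *lock* $\beta_j-40j$;
- the *copies* $\xi_{ji}+u_j-3-40j$, for $1\le i\le B$;
- the *keys* $-u_j\pm10y_j+e-2-40j$, where $e$ is $0$, or $-2\sqrt Bv_{ki}-3$, or $\pm14My_k-3$, for any $k>j$, any $i$ and any signs;
- one *root piece* $100K(\frac12\mu^2R^2-\mu^2w^Tw^*-1)$.

Take a smooth convex radial function $Q$ with $Q=\frac12\|w\|^2$ on $\mathcal B(0,3R_1)$, $\|\nabla Q\|\le4R_1$ and $\nabla^2Q\preceq I$. Define

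$$V=1+\frac W{100K}+\mu^2Q.$$

**Lemma 3.** *The function $V$ is convex and has the following properties.*

1. *$\|\nabla V\|\le C/\sqrt K$ and $\|\nabla^2V\|\le Cp+K^{-1}\sum\|\nabla^2\beta_j\|$, where the sum is over the active locks.*
2. *$2V\ge\min\{\mu^2\|w-w^*\|^2,100\}$, with equality on $\mathcal B(w^*,3)$.*
3. *If $u_j\le9r_j$ for some $j$, then $V>1/2$. If also $\|w\|\le3R_1$, the root piece is inactive.*
4. *If lock $j$ is active, then $u_j\le5r_j$, and $u_i\ge10(r_i+r_j)$ for all $i<j$.*
5. *$\|\nabla V\|^2\le CpV$.*

**Proof.** Convexity holds because $S$ is convex and nondecreasing.

(1) All pieces are $C\sqrt K$-Lipschitz. Those other than locks have Hessians of norm at most $6M^2\le6K$. Apply (12) and the chain rule.

(2) On $\mathcal B(0,3R_1)$, the inequality holds because $W$ is at least the root piece. At $w^*$, the root piece exceeds $-101K$ and all other pieces are at most $-200K$. Hence only the root piece is active on $\mathcal B(w^*,3)$, which gives equality. Since $V(w^*)=0$ and $2V>100$ on the sphere $\|w\|=3R_1$, convexity gives $2V>100$ outside that sphere.

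(3) One of the keys of block $j$ is at least $-9r_j+10|y_j|-2-40j\ge-40K-11$. The root piece is below $-69K$ on $\mathcal B(0,3R_1)$.

(4) Every piece is at most $\beta_j-40j+1$. Applying this to the largest copy of block $j$ and using (13) gives $u_j\le4+\theta_j\le5r_j$. Now let $i<j$ and $X=\max_l(-\sqrt Bv_{jl})$. In the keys of block $i$, the largest $e$ is at least the average $X+7M|y_j|-3$ of two of its possible values. Also, $\beta_j\le X+6+6M|y_j|$. Therefore

$$u_i\ge10|y_i|+M|y_j|+28\ge10(r_i+r_j).$$

(5) Where $V>1/2$, use part 1. On $\{V\le1/2\}$ no lock is active, so $\|\nabla^2V\|\le Cp$. A gradient step of size $1/(Cp)$ stays in this set and decreases $V$ by at least $\|\nabla V\|^2/(2Cp)$. As $V\ge0$, the claim follows. □

### 4.2. The Characteristics

Fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[2,\infty)$ and $|\chi'|\le2$. Define

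$$\Theta_j=S\Big(\frac{u_j-5r_j}{r_j},\Big(\frac{10(r_i+r_j)-u_i}{r_j}\Big)_{i<j}\Big),\qquad\sigma=\eta\sum_jy_j\,\chi(\Theta_j-2). \tag{15}$$

The $j$th term of $\sigma$ is supported in $\Omega_j=\{\Theta_j\le4\}$. On $\Omega_j$ we have $u_j\le9r_j$, and $u_i\ge10r_i$ for $i<j$. These closed sets are therefore pairwise disjoint, and $V>1/2$ on each of them.

Where $3\le\Theta_j\le4$, the active arguments in (15) lie in $[2,4]$. Their numerators and denominators have bounded first and second derivatives. By the quotient rule, the active arguments have first and second derivatives of norm at most $C/r_j$. Since $|y_j|\le r_j$, we can fix the absolute constant $\eta>0$ so that

$$\|\nabla\sigma\|\le1/10,\qquad\|\nabla^2\sigma\|\le Cp. \tag{16}$$

Let $w(t;a)$ solve

$$\ddot w=\nabla V(w),\qquad w(0)=a,\qquad\dot w(0)=\nabla\sigma(a).$$

It exists for all $t$, as $\nabla V$ is bounded. Put $T=c_0/p$, where the absolute constant $c_0\le1$ is fixed in Lemma 5. For $|t|\le T$ we have $\|\dot w\|\le1$.

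**Lemma 4.** *At most one lock is ever active along $w(t;a)$ for $|t|\le T$. If it is lock $j$, then $\dot y_j\ge\eta/2$ throughout this interval. In all cases,*

$$\int_{-T}^T\|\nabla^2V(w(t;a))\|\,dt\le Cp^2. \tag{17}$$

**Proof.** If no lock is active, use Lemma 3(1). Suppose that lock $j$ is active at some time. The numerators in $\Theta_j$ are then nonpositive by Lemma 3(4), and they are $15$-Lipschitz. Hence $\Theta_j(a)\le1+15T\le2$. Thus $a\in\Omega_j$, which determines $j$, and $\sigma=\eta y_j$ near $a$. Consequently, $\dot y_j\ge\eta-CT/\sqrt K\ge\eta/2$.

Let $H=\nabla^2\beta_j(w(t;a))\succeq0$. Changing the variable from $t$ to $y_j$ and using (14), we find

$$\int_{-T}^T\|H_{vv}\|\,dt\le CpK\int_{-1}^1\frac{M\,dy}{\sqrt{1+M^2y^2}}\le Cp^2K.$$

Integration by parts gives

$$\int_{-T}^T\dot w^TH\dot w\,dt=\big[\nabla\beta_j^T\dot w\big]_{-T}^T-\int_{-T}^T\nabla\beta_j^T\ddot w\,dt\le C\sqrt K.$$

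Positive semidefiniteness implies $H_{yy}\dot y_j^2\le2\dot w^TH\dot w+2\|H_{vv}\|$ and $\|H\|\le H_{yy}+\|H_{vv}\|$. So $\int\|H\|\,dt\le Cp^2K$, and (17) follows from Lemma 3(1). □

### 4.3. The Symmetric System

Put $\Lambda=4p/T=O(p^2)$.

**Lemma 5.** *For each $\nu\in[0,1/2]$ there is a $Cp^2$-Lipschitz mapping $F=\nabla\phi$ on $\mathbb R^n$ such that*

$$\tfrac12\|F(\tau,w)\|^2=f_\nu(\tau,w):=\tfrac12\Lambda^2\tau^2+V(w)+\tfrac12\nu^2\quad\text{on }\mathcal B(0,R_1), \tag{18}$$

*and $\|F\|\ge6$ outside this ball. If $\nu>0$, then $F$ is $C^2$.*

**Proof.** First let $\nu>0$, and put $\rho=(2V+\nu^2-\|\nabla\sigma\|^2)^{1/2}$. Since $V>1/2$ on the support of $\sigma$, we have $\rho^2\ge V+\nu^2$ and $\rho\ge\|\nabla\sigma\|$. From $\rho\nabla\rho=\nabla V-\nabla^2\sigma\nabla\sigma$, Lemma 3(5) and (16), we get $\|\nabla\rho\|\le Cp$. Define

$$Z(t,a)=\Big(\frac{\rho(a)}\Lambda\sinh\Lambda t,\ w(t;a)\Big)$$

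on the set where its first component satisfies $|\tau|<3R_1$. On this set,

$$e^{\Lambda|t|}\le1+6\Lambda R_1/\rho(a). \tag{19}$$

We have $\ddot Z=\nabla f_\nu(Z)$, and conservation of energy gives $\frac12\|\dot Z\|^2=f_\nu(Z)$.

The Jacobian $Y=DZ$ solves $\ddot Y=\nabla^2f_\nu(Z)Y$, with $\det Y(0)=\rho>0$. As long as $Y$ is invertible, $J=\dot YY^{-1}$ satisfies

$$\dot J=\nabla^2f_\nu(Z)-J^2,\qquad J(0)=\begin{pmatrix}-\nabla\rho^T\nabla\sigma/\rho&\nabla\rho^T\\ \nabla\rho&\nabla^2\sigma\end{pmatrix}.$$

Thus $J$ is symmetric, and $\|J(0)\|\le C_0p$ for an absolute constant $C_0\ge1$. Fix $c_0=1/(2C_0)$. The extreme eigenvalues $\lambda_\pm$ of $J$ satisfy, almost everywhere,

$$\dot\lambda_-\ge\lambda_{\min}(\nabla^2f_\nu)-\lambda_-^2,\qquad\dot\lambda_+\le\|\nabla^2f_\nu\|-\lambda_+^2. \tag{20}$$

We bound them for $t\ge0$. Negative times are handled by applying the same argument to $-J(-t)$.

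CASE I: $\|a-w^*\|\ge1$. Then $\rho\ge\mu/\sqrt2$. Since $R_1/\mu=O(K^3)$, (19) gives $\Lambda|t|\le4p$, that is, $|t|\le T$. By convexity and (20),

$$\lambda_-\ge-\frac{C_0p}{1-C_0pt}\ge-2C_0p.$$

Whenever $\lambda_+\ge\Lambda$, we have $\dot\lambda_+\le\|\nabla^2V\|$. Hence $\lambda_+\le Cp^2$ by (17).

CASE II: $r:=\|a-w^*\|<1$. Here $\sigma$ vanishes near $a$, and $\rho^2=\mu^2r^2+\nu^2$. While the path stays in $\mathcal B(w^*,3)$, it is given by $w-w^*=(a-w^*)\cosh\mu t$. This vector vanishes if $r=0$. Otherwise, by (19), its norm is at most

$$r\Big(1+\frac{6\Lambda R_1}{\mu r}\Big)^{\mu/\Lambda}\le\Big(1+\frac{6\Lambda R_1}\mu\Big)^{\mu/\Lambda}\le e^{\mu T}<2.$$

So the path never leaves $\mathcal B(w^*,2)$. Along it, $\mu^2I\preceq\nabla^2f_\nu\preceq\Lambda^2I$. As $\|J(0)\|\le\mu$, (20) gives $-\mu I\preceq J\preceq\Lambda I$.

In both cases $\|J\|\le Cp^2$. Therefore $\det Y=\rho\exp\int_0^t\operatorname{tr}J$ never reaches zero. For each fixed $|\tau|<3R_1$, the first component of $Z$ determines $t$ as a smooth function of $a$. The resulting map $a\mapsto w$ is a local diffeomorphism that moves points by at most $2$. It is thus proper, and it is bijective by Hadamard's theorem. Hence $Z$ is a diffeomorphism onto the slab $|\tau|<3R_1$.

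The $C^2$ mapping $F^0=\dot Z\circ Z^{-1}$ has the symmetric Jacobian $J$. So $F^0=\nabla\phi^0$ on the slab, and we may take $\phi^0(0,w)=\sigma(w)$. Moreover,

$$\tfrac12\|F^0\|^2=f_\nu,\qquad\partial_\tau\phi^0=\sqrt{\rho(a)^2+\Lambda^2\tau^2}.$$

To extend it, put $\Gamma=3\Lambda R_1$, which bounds $\|F^0\|$ on $\mathcal B(0,2R_1)$, and define

$$\phi=\Gamma\tau+\chi(\|x\|/R_1)\,(\phi^0-\Gamma\tau). \tag{21}$$

On $\mathcal B(0,2R_1)$, the function $\phi^0-\Gamma\tau$ has gradient of norm at most $2\Gamma$, and it vanishes at the origin. Therefore $\|\nabla^2\phi\|\le Cp^2$ everywhere.

Let $R_1\le\|x\|\le2R_1$. Either $|\tau|\ge1$, or $\|a-w^*\|\ge R_1/2$ and $\rho(a)^2\ge50$. In both cases $\partial_\tau\phi^0\ge7$. Each of $\partial_\tau\chi(\|x\|/R_1)$ and $\phi^0-\Gamma\tau-\sigma$ is zero or has the sign opposite to that of $\tau$. Since $|\sigma|\le R_1/5$ here,

$$\partial_\tau\phi\ge7-2|\sigma|/R_1\ge6.$$

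For $\|x\|>2R_1$ we have $\|F\|=\Gamma$. This completes the proof for $\nu>0$.

All bounds are uniform in $\nu$. By the Arzelà–Ascoli theorem, the potentials converge in $C^1$ along a sequence $\nu\to0$. The limit gives the case $\nu=0$. □

## 5. The Lower Bound

A *local method* chooses query points adaptively and may use randomness. At each point it receives the germ of $\phi$, and so learns $F$ and every derivative of $F$ that exists there. Its output is counted as a query.

Put

$$\ell=\lceil\log_2M\rceil+1,\qquad\delta=\tfrac12B^{-3/2}.$$

Let $I(j,i)$ consist of the coordinates $v_{ji},\dots,v_{jB},u_j$ and all coordinates of later blocks. Let $O(j,i)$ be the open set on which all these coordinates have absolute value less than $\delta$. Let $P_{j,i}$ be the projection onto $I(j,i)$ together with the spare coordinates, and let $e_n$ be a spare coordinate vector.

**Lemma 6.** *Let $i+\ell\le B$ and $P=P_{j,i+\ell}$. If $x\in O(j,i)$ or $\|x\|>2R_1$, then*

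$$\phi(x)=\phi(x-Px+\|Px\|e_n). \tag{22}$$

**Proof.** The identity passes to limits, so assume $\nu>0$. It is clear for $\|x\|>2R_1$, where $\phi=\Gamma\tau$.

For $x\in O(j,i)$, the two points in (22) are joined within $O(j,i)$ by an arc along which $x-Px$ and $\|Px\|$ are constant. To obtain it, first rotate the spare part to the direction $e_n$, and then rotate $Px$ towards $e_n$. It therefore suffices to show that $PF(x)$ is a multiple of $Px$ on $O(j,i)$. By (21), it is enough to show this for $F^0$ and $\|x\|\le2R_1$.

Write $x=Z(t_1,a)$. Since $|u_K|<\delta$ at $x$, Case II of Lemma 5 is excluded, and $|t_1|\le T$. Below, $t$ ranges over the interval between $0$ and $t_1$. Along the path, $\|w\|<3R_1$ and $|u_k|\le1/2$ for $k\ge j$. The root piece is inactive by Lemma 3(3).

We have $a\notin\Omega_k$ for $k>j$. The first argument of $\Theta_j(a)$ is below $-4$. Either it is inactive, or $\chi(\Theta_j-2)=1$ near $a$. Thus $\sigma$ is locally independent of $I(j,i)$ and of the spare coordinates. Each such coordinate $\zeta$ satisfies $\dot\zeta(0)=0$ and $\ddot\zeta=\mu^2\zeta+\partial_\zeta W/(100K)$. Hence

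$$\zeta(t)=\zeta(t_1)\frac{\cosh\mu t}{\cosh\mu t_1}-\frac1{100K}\int\mathcal G(t,t')\,\partial_\zeta W(w(t'))\,dt', \tag{23}$$

where the integral is over that interval and

$$\mathcal G(t,t')=\frac{\cosh(\mu\min\{|t|,|t'|\})\,\sinh(\mu|t_1|-\mu\max\{|t|,|t'|\})}{\mu\cosh\mu t_1}\in[0,T].$$

Along the path, $|\partial_{v_{kl}}W|\le2\sqrt B$ and $|\partial_{y_k}W|\le14M$. As $B\le K$ and $M^2\le K$, (23) gives

$$\sqrt B|v_{kl}|\le\tfrac12,\qquad14M|y_k|\le1$$

for the coordinates in $I(j,i)$. Consequently, the following pieces are inactive.

- A copy of block $j$ is at least $5/2$ below lock $j$.
- A key whose term $e$ involves $I(j,i)$ is at least $2$ below the same key with $e=0$.
- A key of block $j$ with $e=0$ is at most $s_j-3/2-40j$, whereas lock $j$ is at least $3s_j-1/2-40j$ by (13).
- A piece of a block $k>j$ is at most $13-40k$, which is again more than $1$ below lock $j$.

So lock $j$ is the only piece involving $I(j,i)$ that can be active.

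For $l\ge i$, put $X_l=\sqrt Bv_{jl}$. Let $E_l$ be the set of times at which lock $j$ is active and some index $l'\ge l$ is active within $\beta_j$, and let $|E_l|$ be its measure. Then $-\sqrt B\,\mathbf 1_{E_l}\le\partial_{v_{jl}}W\le0$, and (23) gives

$$-\frac1{2B}\le X_l\le\frac1{2B}+\frac{BT}{100K}|E_l|.$$

At a time in $E_{l+1}$, some $l'>l$ satisfies $\xi_{jl'}\ge\xi_{jl}-\theta_j$, which implies $X_l-X_{l'}\ge2\theta_j$. Since $\theta_j=s_j/B\ge1/B$, we deduce

$$s_j\le\frac{MT}{100}|E_l|\quad\text{on }E_{l+1}. \tag{24}$$

In particular, $|y_j|\le T|E_l|/100$ there. If $E_{l+1}$ is nonempty, then $\dot y_j\ge\eta/2$ by Lemma 4, and so

$$|E_{l+1}|\le\frac T{25\eta}|E_l|\le\frac12|E_l|.$$

Starting from $|E_i|\le1$, we get $|E_{i+\ell-1}|\le1/M$. As $s_j\ge1$, (24) now forces $E_{i+\ell}=\emptyset$.

Hence $\partial_\zeta W=0$ along the path for every coordinate $\zeta$ in the range of $P$. Differentiating (23) gives $PF^0(x)=\mu\tanh(\mu t_1)Px$. □

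**Theorem 2.** *Let $\kappa$ be sufficiently large and $\nu\in[0,1/2]$. For every local method there is a system (1) in dimension at most $\kappa^6$ with the following properties.*

1. *Assumption 1 holds with $x_0=0$, $\epsilon=1$ and $LR\le\kappa$. Moreover, $\|F(x_0)\|\le3/2$ and $\min\|F\|=\nu$. If $\nu>0$, then $F$ is $C^2$.*
2. *For some $q_2$ with $L/\sqrt{q_2}\le\kappa$, the function $f$ is $q_2$-strongly convex on $\mathcal B(x_0,20/\sqrt{q_2})$. This ball contains the level set $\{f<16f(x_0)\}$.*
3. *With probability at least $9/10$, each of the first $c\,\kappa^{7/6}/\ln^{10/3}\kappa$ queries has $\|F\|>1$.*

**Proof.** Take the system of Lemma 5, with $L=Cp^2$, $q_2=\mu^2$ and $x^*=(0,w^*)$. Choose the largest $K$ for which $L/\mu=200LR\le\kappa$. Then

$$c\kappa/\ln^2\kappa\le K^{3/2}\le\kappa.$$

Since $W(0)<0$, we have $\|F(0)\|^2\le2+\nu^2$. Parts 1 and 2 now follow from Lemmas 3 and 5. They are preserved by rotations.

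List the pairs $(j,1+m\ell)$, with $1\le j\le K$ and $1\le m\le\lfloor(B-1)/\ell\rfloor$, in lexicographic order. Their number is

$$N=K\lfloor(B-1)/\ell\rfloor. \tag{25}$$

Let $I_k,O_k,P_k$ correspond to the $k$th pair, and let $I_0,O_0,P_0$ correspond to $(1,1)$. If the $k$th pair is $(j,i+\ell)$, then $O_{k-1}\subset O(j,i)$. By Lemma 6, $\phi$ agrees with

$$\phi_k(x)=\phi(x-P_kx+\|P_kx\|e_n)$$

on the open set $O'_{k-1}=O_{k-1}\cup\{\|x\|>2R_1\}$. By Lemmas 3(3) and 5, $\|F\|>1$ on each of $O'_0,\dots,O'_N$.

Draw a uniformly distributed orthogonal matrix $U$ and consider the potential $\phi(U^Tx)$. Define an auxiliary run of the method in which query $k$ is answered using $\phi_k(U^Tx)$. If the answers fit no admissible system, let the run continue arbitrarily. The function $\phi_k(U^Tx)$ depends only on those columns of $U$ whose coordinates are annihilated by $P_k$, because these columns and $x$ determine $\|P_kU^Tx\|$.

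Therefore the $k$th auxiliary query $x_k$ is determined by the random seed and the columns whose coordinates are annihilated by $P_{k-1}$. Given these data, each column indexed by $I_{k-1}$ is uniform on the unit sphere of a subspace of dimension at least $n/2$. If $\|x_k\|\le2R_1$, its inner product with $x_k$ has second moment at most $8R_1^2/n$. Markov's inequality and a union bound give

$$\Pr\big(U^Tx_k\notin O'_{k-1}\text{ for some }k\le N\big)\le NK(B+2)\frac{8R_1^2}{n\delta^2}\le CK^{-1/4}\le\frac1{10}.$$

Outside this event, induction shows that the auxiliary run coincides with the true run, and all $N$ residuals exceed $1$. By averaging, this happens with probability at least $9/10$ for some fixed $U$.

Finally, take $B=\lfloor K^{3/4}\rfloor$. Then $N\ge cK^{7/4}/\ln K\ge c\kappa^{7/6}/\ln^{10/3}\kappa$. □

The shortest admissible locks give a bound in the constants of (3).

**Corollary 2.** *Let $\mathcal Q$ be sufficiently large and $0<\nu\le1/2$. For every local method there is a $C^2$ system (1), in dimension polynomial in $\mathcal Q$, with the following properties. It has $\|F(x_0)\|\le3/2$ and $\min\|F\|=\nu$, and it satisfies (3) with $q/q_2\le\mathcal Q$ on a ball containing $\{f<16f(x_0)\}$. With probability at least $9/10$, each of the first $c\sqrt{\mathcal Q}/\ln^2\mathcal Q$ queries has $\|F\|>1$.*

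**Proof.** Take $B=\lceil4\sqrt K\rceil$, so that $M\le17$ and $\ell\le6$. At most one lock is active at any point. Hence (14) and Lemma 3(1) give $\|\nabla^2V\|\le Cp\le\Lambda^2$. Thus (3) holds on $\mathcal B(0,R_1)$ with $q=\Lambda^2$ and $q_2=\mu^2$, and $\sqrt{q/q_2}=O(p^2K^{3/2})$. Choose the largest $K$ with $q/q_2\le\mathcal Q$. The preceding proof applies, and (25) gives $N\ge cK^{3/2}$. □

Corollary 2 is sharp up to its logarithmic factor. Indeed, Lemma 1 and (3) give $\|h_\gamma-\nabla f\|\le\gamma(L^2+q)\|F\|$, so (2) supplies arbitrarily accurate gradients to the accelerated method. The corollary does not follow from linear examples, which one Newton step solves. Arjevani and Shamir [19] proved a related bound for deterministic methods that see the Hessian of a convex objective. Here the method also sees $F$ and its Jacobian.

## 6. Conclusions

For symmetric systems satisfying Assumption 1, the dimension-independent randomized complexity lies between $\kappa^{7/6}/\ln^{10/3}\kappa$ and $\kappa^{4/3}$, up to constants. The upper curvature bound in (3) can therefore be dropped at a cost well below that of nonsmooth convex minimization. However, no method attains the complexity of linear systems on this class, even with exact derivatives.

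Three questions are not settled here. The first is the exact exponent. The second is whether a deterministic method attains $O(\kappa^{4/3})$. The third is whether Theorem 2 holds for systems that are continuously differentiable and also have an exact root, since our examples have either property but not both.
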